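# The Exact Width Exponent of Positive Linear Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many nonnegative features linear attention needs in order to reproduce softmax attention, when queries and keys lie in the unit ball and the logits are scaled by $\beta$. Earlier work optimizes positive random features within parametric families, and the optimal width over all nonnegative feature maps has remained unknown even on the exponential scale. We show that, for long contexts and dimension $d\ge\beta^2$, it is $\exp(\tfrac54\beta\pm O(\sqrt\beta))$. The FAVOR+ features of the Performer need width $\exp(2\beta-O(\sqrt\beta))$, however their frequencies are coupled. Our scheme uses a rotationally symmetric random codebook in which each feature pools the closest vertices of a regular simplex. It is exactly unbiased and can be evaluated in time nearly linear in its width. The matching lower bound covers biased and learned maps, and every error level below the trivial one. Consequently, positive linear attention can be polynomially narrower than a context of length $L$ precisely up to the threshold $\beta=\tfrac45\log L$.

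## 1 Introduction

Softmax attention compares each query with every key, so its memory and its cost per query grow with the context length $L$. Linear attention [17] replaces the kernel $e^{\beta\langle x,y\rangle}$ by an inner product $\langle\phi(x),\psi(y)\rangle$ of $M$-dimensional features. The context is then summarized by $M$ running sums of weights and of values, and the *width* $M$ takes the place of $L$ in the cost.

Attention divides by a sum of kernel values, so cancellations between signed features can make it unstable. This led to the positive random features FAVOR+ [10], whose worst-case relative variance is $e^{4\beta}-1$ per feature. Later work searched for the best positive features by changing their parametric form [19, 20] or by coupling their frequencies [22]. Each of these optimality results holds within a restricted family. They leave open how small the width can be when the feature map is arbitrary.

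A similar question has been studied in private distributed mean estimation. Isik, Chen, Özgür, Weissman and No [16] represent every scheme with $M$ messages and shared randomness as a random codebook. They show that the codebook can be taken rotationally symmetric, and they encode an input by the closest vertices of a randomly rotated simplex. Our scheme for attention resembles theirs, with the features in the role of the messages.

### 1.1 Contributions

Let $M^*$ be the least width at which a nonnegative feature map approximates softmax attention to a fixed error $\eta\in(0,1)$ on all contexts of length at most $L$. For $d\ge\beta^2$, we prove that
$$
\min\Big\{cL,\ e^{\frac54\beta-C\sqrt\beta}\Big\}\ \le\ M^*\ \le\ e^{\frac54\beta+C\sqrt\beta},
\tag{1}
$$
where $c,C>0$ depend only on $\eta$. The condition on $d$ includes the usual scaling, in which queries and keys have norm $\sqrt d$ and logits are divided by $\sqrt d$, so that $\beta=\sqrt d$.

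Our first contribution is the upper bound, which holds in every dimension and for every context length. It is attained by Pooled Simplex Features (`PSF`). A pair with inner product $\rho\ge0$ calls for about $e^{(1+\rho)\beta}$ Gaussian codewords. We show that about $e^{\rho^2\beta}$ of them can share one feature if they form a regular simplex of the right size. The resulting exponent $1+\rho-\rho^2$ has maximum $5/4$.

Next, we prove the lower bound. It uses one explicit retrieval task, so it also applies to feature maps trained on that task. The proof rests on an inequality that compares a kernel of small nonnegative rank at three different correlations.

Finally, we show that FAVOR+ needs width $\min\{L,e^{2\beta}\}e^{-O(\sqrt\beta)}$ under every coupling of its frequencies, including the orthogonal and simplex couplings. To our knowledge, no earlier nonnegative feature map had a guarantee with exponent below $2$.

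### 1.2 Related Work

The closest works are FAVOR+ [10] and its refinements. The maps in [19, 20] minimize variance-based objectives over families of exponential features. Simplex random features [22] minimize the variance among weight-independent geometric couplings. They use a simplex to spread out the frequencies of *different* features, whereas our simplices lie *within* single features. Hybrid random features [11] improve the worst-case relative error but are signed. Learned and data-aware maps appear in [15, 27], and recent overviews and analyses in [23, 28].

On the side of lower bounds, [1] gives a conditional computational transition at $\beta=\Theta(\log L)$ for high-accuracy attention, without identifying a constant. The bound in [3] relates the size of a recurrent state to the number of items it must recall. Methods that sample or compress the keys after seeing them [18, 26] are not feature maps and fall outside our model.

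Several of our tools have earlier sources. Thresholded spherical filters, and the use of product codes to decode them quickly, come from [4]. Treating each range of inner products at its own resolution appears in [8]. Summing many features into one coordinate is the idea of feature hashing [25], where random signs cancel the cross terms. Signs are unavailable here, and the simplex geometry replaces them. Our truncation of likelihood ratios follows the analysis of importance sampling in [9].

The inequality behind our lower bound extends two-function hypercontractivity [5]. Its parameter $\kappa$ is the exponent of spherical hashing [2], and comparisons between two nonzero correlations were studied for hashing in [12, 21]. Its proof uses entropic duality [7, 24] and the hybrid auxiliary variables of [14]. The differential step is a discrete relative of the energy–transport inequality in [13]. Information-theoretic bounds on nonnegative rank appear in [6].

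## 2 Problem Setting and Preliminaries

**Softmax Attention.** Let $\mathbb B^d$ be the Euclidean unit ball, let $\beta\ge1$, and put $K(x,y)=e^{\beta\langle x,y\rangle}$. An *instance* consists of a query $x\in\mathbb B^d$, keys $y_1,\dots,y_n\in\mathbb B^d$, and values $v_1,\dots,v_n\in[0,1]$. Its softmax output is
$$
o=\frac{\sum_jK(x,y_j)v_j}{\sum_jK(x,y_j)}.
$$

**Positive Linear Attention.** A *positive feature map* of width $M\ge1$ is a random pair of measurable maps $\phi,\psi:\mathbb B^d\to[0,\infty)^M$, drawn independently of the instance. It defines
$$
\hat K(x,y)=\langle\phi(x),\psi(y)\rangle,\qquad
\hat o=\frac{\sum_j\hat K(x,y_j)v_j}{\sum_j\hat K(x,y_j)},
$$
with $0/0=0$. The coordinates may depend on each other arbitrarily, and deterministic maps are allowed. The map is *unbiased* if $\mathbb E\hat K(x,y)=K(x,y)$ for all $x,y$.

**Notation.** Logarithms are natural, and $D(\cdot\|\cdot)$ is relative entropy. Standard Gaussian vectors $u,u'$ are *$\theta$-correlated* if they are jointly Gaussian with $\mathbb E[uu'^{\top}]=\theta I$. We write $\mu$ for the uniform distribution on $\{\pm1\}^d$. For $r\in[0,1)$, we write $\mathbb E_r$ for expectation over a pair $(X,Y)$ with law
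$$
\mu_r(x,y)=\prod_{i=1}^d\frac{1+rx_iy_i}{4}.
$$

**Problem Setting.** Let $\mathrm{Err}_L(\phi,\psi)$ be the supremum of $\mathbb E|\hat o-o|$ over instances with $n\le L$, where $L=\infty$ is allowed. For $\eta\in(0,1)$, we want to determine
$$
M^*(\beta,d,L,\eta)=\min\{M:\ \text{some positive feature map of width }M\text{ has }\mathrm{Err}_L\le\eta\}.
$$

## 3 Main Results

### 3.1 Feature Maps as Random Codebooks

Positivity lets us read linear attention as a protocol with $M$ messages. The query sends message $m$ with probability proportional to $\phi_m(x)\sum_j\psi_m(y_j)$. The decoder returns the average of the values under the weights $\psi_m(y_j)$. The mean of the decoded value is $\hat o$, and the feature map is the shared randomness.

The symmetrization of [16, Lemma 3.4] applies to this protocol. If we compose $\phi$ and $\psi$ with a common uniformly random rotation, the error on an instance becomes an average of errors on rotated instances. Hence $\mathrm{Err}_L$ does not increase, and we may look for a rotationally symmetric scheme. The following lemma reduces its design to a single query and key.

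**Lemma 3.1.** *If $\mathbb E|\hat K(x,y)-K(x,y)|\le\eta K(x,y)$ for all $x,y\in\mathbb B^d$, then $\mathrm{Err}_\infty(\phi,\psi)\le\eta$.*

The proof is in Appendix A. It also gives error at most $2\eta$ for values in the unit ball of any normed space.

### 3.2 The Pooled Simplex Codebook

We replace a query $x$ by $(x,\sqrt{1-\|x\|^2},0)$ and a key $y$ by $(y,0,\sqrt{1-\|y\|^2})$. This preserves $\langle x,y\rangle$, so in the construction we assume that both are unit vectors. Put $b=\sqrt\beta$ and $\Lambda_t(z)=e^{tz-t^2/2}$. For $\theta$-correlated $u,u'$, the Gaussian moment generating function gives
$$
\mathbb E\big[\Lambda_t(\langle u,x\rangle)\,\Lambda_t(\langle u',y\rangle)\big]=e^{\theta t^2\langle x,y\rangle}.
\tag{2}
$$
FAVOR+ uses (2) with $t=b$ and $\theta=1$. We also use it with $t>b$ and $\theta=\beta/t^2$, in which case two *different* codewords reproduce the same kernel $K$.

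Fix $\eta\in(0,1)$ and set
$$
\alpha=\frac\eta8,\quad h=\Big\lceil\sqrt{8\log(8/\alpha)}\Big\rceil,\quad
\mathcal T=\mathbb Z\cap[-2h,2b],\quad \varepsilon=\frac{\alpha}{|\mathcal T|},\quad
M_0=\Big\lceil4\varepsilon^{-3}e^{\frac54\beta+6hb}\Big\rceil .
$$
For each *level* $t\in\mathcal T$, define the windows $I_t=[t+h,t+h+1)$ and $J_t=[t,t+2h+1)$, and the functions
$$
f_t=\Lambda_b\mathbf 1_{I_t},\qquad g_t=\Lambda_b\mathbf 1_{J_t}.
$$
At level $t$, an input thus responds only to codewords whose score is at least $t$. This resembles the threshold form of closest-codeword encoding [16, Section 3.5], but with exponential weights and an upper cutoff. Finally, let
$$
(\theta_t,N_t)=
\begin{cases}
(1,\ 1)&\text{if }t\le b,\\
\big(\beta/t^2,\ \lceil\varepsilon e^{(t-b)^2}\rceil\big)&\text{if }t>b,
\end{cases}
\qquad B_t=\lceil M_0/N_t\rceil .
$$

> **Algorithm 1: Pooled Simplex Features (`PSF`).**
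>
> **Codebook generation.** For each $t\in\mathcal T$, draw $B_t$ independent blocks. A block consists of independent standard Gaussian vectors $c_i,a_i,a'_i$ for $i\in\mathbb Z_{N_t}$. Its $N_t^2$ codewords are
> $$u_{ij}=\sqrt{\theta_t}\,c_{i+j}+\sqrt{\tfrac{1-\theta_t}{2}}\,(a_i+a'_j),\qquad i,j\in\mathbb Z_{N_t}.$$
>
> **Encoding.** For each level $t$, each block, and each $m\in\mathbb Z_{N_t}$, output one coordinate:
> $$\phi_m(x)=\frac{\sum_{i+j=m}f_t(\langle u_{ij},x\rangle)}{N_t\sqrt{B_t}},\qquad
> \psi_m(y)=\frac{\sum_{i+j=m}g_t(\langle u_{ij},y\rangle)}{N_t\sqrt{B_t}}.$$

The $N_t$ codewords with $i+j=m$ are pairwise $\theta_t$-correlated. They are therefore the image of a regular simplex under a Gaussian matrix, and the codebook is rotationally symmetric. The vectors $a_i,a'_j$ are shared between simplices only to speed up the encoder.

Write the kernel estimate of Algorithm 1 as $\hat K_0=\sum_t(S_t+C_t)$. Here $S_t$ collects the terms of level $t$ in which the query and the key use the same codeword. The cross term $C_t$ collects those in which they use different vertices of one simplex.

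**Lemma 3.2.** *For all unit vectors $x,y$ and all $t\in\mathcal T$, we have $\mathbb E\,C_t\le\varepsilon K(x,y)$.*

With independent codewords, the cross term would have constant mean and would swamp the kernel at negative inner products. Our choice of $\theta_t$ makes it decay at least as fast as $K$. The proof is in Appendix B.

**Lemma 3.3.** *For all unit vectors $x,y$, we have $\mathbb E\big|\sum_tS_t-K(x,y)\big|\le2\alpha K(x,y)$.*

Level $t$ needs about $e^{bt}$ codewords, and each feature holds about $e^{(t-b)^2}$ of them when $t>b$. The exponent in $M_0$ is $\max_t\{bt-(t-b)^2\}=\frac54\beta$. The proof is in Appendix C.

**Theorem 3.4.** *There is an absolute constant $C$ such that, for all $\beta\ge1$, $d\ge1$ and $\eta\in(0,1)$, there is an unbiased positive feature map of width*
$$
M\le\exp\Big(\tfrac54\beta+C\sqrt{\beta\log(2/\eta)}+C\log(2/\eta)\Big)
$$
*that satisfies $\mathbb E|\hat K(x,y)-K(x,y)|\le\eta K(x,y)$ for all $x,y\in\mathbb B^d$. In particular, $\mathrm{Err}_\infty\le\eta$.*

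The map is Algorithm 1, rescaled and extended by at most $3|\mathcal T|+1$ nonnegative coordinates that remove its bias. These are constructed in Appendix D.

### 3.3 Optimality among All Positive Feature Maps

We now show that no other codebook or encoder has a smaller exponent. The main tool is the following inequality.

**Lemma 3.5.** *Let $0<\sigma<\rho<1$, and put*
$$
\kappa=\frac{(1-\rho)(1+\sigma)}{(1+\rho)(1-\sigma)},\qquad p=\frac{1+\kappa}2 .
$$
*If $G(x,y)=\sum_{m=1}^Mf_m(x)g_m(y)$ with $f_m,g_m:\{\pm1\}^d\to[0,\infty)$, then*
$$
\mathbb E_\rho[G^{p}]\ \le\ (\mathbb E_\sigma G)^{\kappa}\,\big(M\,\mathbb E_0G\big)^{(1-\kappa)/2}.
\tag{3}
$$

We prove an entropy inequality for one coordinate, and extend it by turning $X$ into $Y$ one coordinate at a time. The details are in Appendix E.

**Theorem 3.6.** *For every $\eta\in(0,1)$, there are $c,C>0$ such that, for all $\beta\ge1$, $d\ge\beta^2$ and $L\ge1$,*
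$$
M^*(\beta,d,L,\eta)\ \ge\ \min\Big\{cL,\ e^{\frac54\beta-C\sqrt\beta}\Big\}.
$$

The hard instance contains a target key with correlation $\rho$ to the query, and two groups of distractors. The first group is independent of the query, and suppressing it contributes $\rho\beta$ to $\log M$. The second group has correlation just below $\rho$, and by (3) it contributes a further $(1-\rho^2)\beta$. The total matches the construction, and we take $\rho=1/2$. The proof is in Appendix F.

Theorems 3.4 and 3.6 give (1) and the following threshold.

**Corollary 3.7.** *Fix $\eta\in(0,1)$ and $\lambda>0$. Let $L\to\infty$ with $\beta=\lambda\log L$ and $d\ge\beta^2$. Then $M^*=L^{5\lambda/4+o(1)}$ if $\lambda\le4/5$, and $M^*=\Omega(L)$ if $\lambda>4/5$.*

### 3.4 Comparison with FAVOR+

FAVOR+ takes
$$
\phi_m(x)=\psi_m(x)=M^{-1/2}\exp\big(b\langle\omega_m,x\rangle-\beta\|x\|^2/2\big),
$$
where each $\omega_m$ is standard Gaussian. Its independent, orthogonal [10] and simplex [22] versions differ only in the joint law of the $\omega_m$.

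**Proposition 3.8.** *Let $d,L\ge2$. For any joint law of standard Gaussian vectors $\omega_1,\dots,\omega_M$, if FAVOR+ has $\mathrm{Err}_L\le\eta$, then*
$$
M\ge\min\{L-1,\ e^{2\beta}\}\cdot\exp\Big(-4\sqrt{\beta\log\tfrac{4}{1-\eta}}\Big).
$$

The proof is in Appendix G. At $\beta=\frac12\log L$, for example, FAVOR+ needs width $L^{1-o(1)}$, while `PSF` needs only $L^{5/8+o(1)}$.

### 3.5 Complexity of `PSF`

A block has $N_t^2$ codewords but only $N_t$ features, so the encoder must avoid scanning all the codewords. This matters only for $b<t\le2b$.

Given an input $x$, we compute and sort the three lists $\langle c_m,x\rangle$, $\langle a_i,x\rangle$ and $\langle a'_j,x\rangle$. We then enumerate all triples $(m,i,j)\in\mathbb Z_{N_t}^3$ such that
$$
\sqrt{\theta_t}\,\langle c_m,x\rangle+\sqrt{\tfrac{1-\theta_t}2}\,\langle a_i+a'_j,x\rangle\ge t .
$$
Nested loops over the sorted lists, stopped at the first failure, take $O(1)$ time plus $O(1)$ per reported triple. We keep the triples with $m=i+j$. These include every codeword on which $f_t$ or $g_t$ is nonzero.

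The score of each triple is standard Gaussian. Since $\varepsilon\le1/2$, we have $N_t\le e^{(t-b)^2}$. The expected number of reported triples is therefore at most
$$
N_t^3e^{-t^2/2}\le N_t\,e^{2(t-b)^2-t^2/2}\le N_t,
$$
where the last step uses $2(t-b)\le t$. Thus $\phi(x)$ and $\psi(y)$ can each be evaluated with $O(M(d+\log M))$ expected real operations. FAVOR+ of the same width uses $O(Md)$.

## 4 Discussion & Conclusion

We determined the width of positive linear attention for long contexts, up to a factor $e^{O(\sqrt\beta)}$. The exponent is $5/4$, and a rotationally symmetric codebook of pooled simplices attains it.

**Unbiasedness and Accuracy.** Our construction is unbiased and controls the relative error of every kernel entry. Our lower bound assumes only a nontrivial approximation of one scalar output. Hence neither unbiasedness nor any fixed level of accuracy changes the exponent. By Lemma 3.1, the same exponent governs nonnegative estimation of the softmax kernel in relative $L^1$ error.

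**Learned Features.** The distribution of hard instances depends only on $\beta,d,L$ and $\eta$. Theorem 3.6 therefore applies to any nonnegative map trained on this distribution, regardless of the network that computes it.

**Future Work.** Lemma 3.5 relies on nonnegative coordinates, and the optimal exponent for signed features remains open. For contexts much shorter than $e^{5\beta/4}$, we show that the width is $\Omega(L)$ but do not determine it. The optimal width for $d\ll\beta^2$ is also open.

**Limitations.** The results concern a single attention head whose feature map does not depend on the context. We have not optimized the lower-order terms of `PSF`, and we make no empirical claim for moderate $\beta$.

## A Proof of Lemma 3.1

Write $K_j=K(x,y_j)$ and $\hat K_j=\hat K(x,y_j)$. We have $\hat o\in[0,1]$ and $\sum_j\hat K_j(v_j-\hat o)=0$, including when all $\hat K_j$ vanish. Therefore
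$$
|o-\hat o|=\frac{\big|\sum_j(K_j-\hat K_j)(v_j-\hat o)\big|}{\sum_jK_j}\le\frac{\sum_j|K_j-\hat K_j|}{\sum_jK_j}.
$$
Taking expectations proves the lemma. For vector values, the same argument applies with $\|v_j-\hat o\|\le2$. ∎

## B Proof of Lemma 3.2

If $t\le b$, then $N_t=1$ and $C_t=0$. Let $t>b$. For $z\ge t$,
$$
\frac{\Lambda_b(z)}{\Lambda_t(z)}=e^{-(t-b)z+(t^2-b^2)/2}\le e^{-(t-b)^2/2}.
$$
Both $f_t$ and $g_t$ vanish below $t$, and $N_t-1\le\varepsilon e^{(t-b)^2}$. Hence, pointwise,
$$
\bar f_t:=\sqrt{N_t-1}\,f_t\le\sqrt\varepsilon\,\Lambda_t,\qquad
\bar g_t:=\sqrt{N_t-1}\,g_t\le\sqrt\varepsilon\,\Lambda_t.
\tag{4}
$$
The sum $C_t$ has $B_tN_t^2(N_t-1)$ terms, each with weight $1/(B_tN_t^2)$. For $\theta_t$-correlated $u,u'$, equations (4) and (2) give
$$
\mathbb E\,C_t=\mathbb E\big[\bar f_t(\langle u,x\rangle)\,\bar g_t(\langle u',y\rangle)\big]\le\varepsilon e^{\theta_tt^2\langle x,y\rangle}=\varepsilon K(x,y).
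\tag{5}
$$
∎

## C Proof of Lemma 3.3

Put $K=K(x,y)$ and $\nu=b(1+\langle x,y\rangle)\in[0,2b]$. Define
$$
T(u)=\frac{\Lambda_b(\langle u,x\rangle)\Lambda_b(\langle u,y\rangle)}K=e^{b\langle u,x+y\rangle-b\nu},\qquad
H_t(u)=\frac{f_t(\langle u,x\rangle)g_t(\langle u,y\rangle)}K\le T(u).
$$
Then $S_t/K$ is the average of $H_t$ over the $B_tN_t^2$ codewords of level $t$.

**Means.** The function $T$ is the density of $\mathcal N(b(x+y),I)$ with respect to $\mathcal N(0,I)$. Thus
$$
\pi_t:=\mathbb E[S_t/K]=\Pr[Z\in I_t,\ Z'\in J_t],
$$
where $Z,Z'$ each have law $\mathcal N(\nu,1)$, and their joint law does not depend on $t$. The windows $I_t$ are disjoint, so $\sum_t\pi_t\le1$.

With probability at least $1-4e^{-h^2/8}\ge1-\alpha/2$, both $Z$ and $Z'$ lie within $h/2$ of $\nu$. On this event, $t=\lfloor Z\rfloor-h$ satisfies $-2h\le t\le\nu$, $Z\in I_t$ and $Z'\in J_t$. Consequently,
$$
\sum_{t\le\nu}\pi_t\ge1-\frac\alpha2,\qquad\sum_{t>\nu}\pi_t\le\frac\alpha2 .
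\tag{6}
$$

**Variances.** Fix $t\le\nu$. On the support of $H_t$, both scores are at most $t+3h$, so
$$
H_t\le e^{2b(t+3h)-b\nu}\le\bar H:=e^{bt+6hb}.
$$
In particular, $\mathbb EH_t^2\le\bar H$.

Let $u,u'$ be $\tau$-correlated with $\tau\in[0,1]$. Then $\log T(u)+\log T(u')$ is Gaussian with mean $-2b\nu$ and variance $4b\nu(1+\tau)$. For $s=1/(1+\tau)$, it follows that $\mathbb E[(T(u)T(u'))^s]=1$. Since $H_t\le T^s\bar H^{1-s}$, we obtain
$$
\mathbb E[H_t(u)H_t(u')]\le\bar H^{2\tau/(1+\tau)}.
\tag{7}
$$

If $t\le b$, the codewords are independent, and $\mathrm{Var}(S_t/K)\le e^{\beta+6hb}/M_0\le\varepsilon^2$.

If $t>b$, two distinct codewords in a block share at most one of the indices $i$, $j$ and $i+j$. Each codeword is therefore independent of every other codeword, with the following exceptions.

- There are $N_t-1$ codewords with correlation $\tau=\theta_t$. Here $2\tau/(1+\tau)\le\sqrt\tau=b/t$, so the bound in (7) is at most $e^{\beta+6hb}$.
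- There are $2(N_t-1)$ codewords with correlation $\tau=(1-\theta_t)/2$. Since $t\le2b$, we have $\theta_t\ge1/4$ and $2\tau/(1+\tau)\le6/11$. The bound in (7) is at most $e^{12\beta/11+6hb}$.

Moreover,
$$
\bar H/N_t\le\varepsilon^{-1}e^{bt-(t-b)^2+6hb}\le\varepsilon^{-1}e^{\frac54\beta+6hb}.
$$
Summing the covariances and using $B_tN_t\ge M_0$ gives
$$
\mathrm{Var}(S_t/K)\le\frac1{B_tN_t}\Big(\frac{\bar H}{N_t}+e^{\beta+6hb}+2e^{\frac{12}{11}\beta+6hb}\Big)
\le\frac{4e^{\frac54\beta+6hb}}{\varepsilon M_0}\le\varepsilon^2 .
$$

**Conclusion.** By (6) and the variance bounds,
$$
\mathbb E\Big|\sum_t\frac{S_t}K-1\Big|
\le\sum_{t\le\nu}\mathbb E\Big|\frac{S_t}K-\pi_t\Big|+\Big(1-\sum_{t\le\nu}\pi_t\Big)+\sum_{t>\nu}\pi_t
\le|\mathcal T|\varepsilon+\alpha=2\alpha .
$$
∎

## D Proof of Theorem 3.4

Lemmas 3.2 and 3.3 give $\mathbb E|\hat K_0-K|\le3\alpha K$. Since $\alpha=|\mathcal T|\varepsilon$,
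$$
(1+\alpha)K-\mathbb E\hat K_0=\Big(K-\sum_t\mathbb ES_t\Big)+\sum_t\big(\varepsilon K-\mathbb EC_t\big).
\tag{8}
$$
We express each term on the right as the mean of a few nonnegative features.

Let $u$ be standard Gaussian, and put $z=\langle u,x\rangle$ and $z'=\langle u,y\rangle$. The first term is the mean of
$$
\Lambda_b(z)\Lambda_b(z')\Big(\mathbf 1\big[z\notin\textstyle\bigcup_tI_t\big]+\sum_t\mathbf 1[z\in I_t]\,\mathbf 1[z'\notin J_t]\Big),
$$
which uses $|\mathcal T|+1$ features. For $t\le b$, the term $\varepsilon K-\mathbb EC_t$ is the mean of the single feature $\varepsilon\Lambda_b(z)\Lambda_b(z')$.

For $t>b$, take $\theta_t$-correlated $u,u'$, and put $z=\langle u,x\rangle$, $z'=\langle u',y\rangle$ and $F=\sqrt\varepsilon\Lambda_t$. By (2) and (5), the term $\varepsilon K-\mathbb EC_t$ is the mean of
$$
F(z)F(z')-\bar f_t(z)\bar g_t(z')=(F-\bar f_t)(z)\,F(z')+\bar f_t(z)\,(F-\bar g_t)(z').
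$$
This uses two features, and their factors are nonnegative by (4).

Let $R\ge0$ be the kernel of these additional features, of which there are at most $3|\mathcal T|+1$. Set $\hat K=(\hat K_0+R)/(1+\alpha)$. Equation (8) shows that $\mathbb E\hat K=K$ and $\mathbb ER\le4\alpha K$. Therefore
$$
\mathbb E|\hat K-K|\le\mathbb E|\hat K_0-K|+\mathbb ER+\alpha K\le8\alpha K=\eta K .
$$
Lemma 3.1 now gives $\mathrm{Err}_\infty\le\eta$.

Finally, $N_t\le e^\beta\le M_0$, so each level has $B_tN_t\le2M_0$ coordinates. The total width is at most $2|\mathcal T|M_0+3|\mathcal T|+1$. Its logarithm is at most
$$
\tfrac54\beta+6hb+4\log|\mathcal T|+3\log(1/\alpha)+O(1).
$$
Since $|\mathcal T|\le2b+2h+1$ and $h=O(\sqrt{\log(2/\eta)})$, this is the claimed bound. ∎

## E Proof of Lemma 3.5

For a distribution $Q$ on pairs of sign vectors, define
$$
\mathcal J_r(Q)=\mathbb E_Q\Big[\log\frac{Q(Y|X)}{\mu_r(Y|X)}+\log\frac{Q(X|Y)}{\mu_r(X|Y)}\Big]
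=2D(Q\|\mu_r)-D(Q_X\|\mu)-D(Q_Y\|\mu).
$$
This is a sum of two conditional relative entropies, so it is nonnegative.

**Claim E.1 (one coordinate).** *Let $d=1$. For every $Q$ with full support, there is a distribution $R$ with full support and the same marginals such that $\kappa\mathcal J_\sigma(R)\le\mathcal J_\rho(Q)$.*

*Proof.* The couplings of $Q_X$ and $Q_Y$ form a segment, parametrized by $\mathbb E[XY]$. For $r\in(0,1)$, let $Q_r$ minimize $D(\cdot\|\mu_r)$ on this segment, and put $j(r)=\mathcal J_r(Q_r)$. The objective has positive second derivative and infinite slopes at the endpoints. Hence $Q_r$ has full support and, by the implicit function theorem, is smooth in $r$.

The first-order condition says that $\log(Q_r/\mu_r)$ has no $xy$ term. Thus, for some $\xi,\zeta\in(-1,1)$ depending on $r$,
$$
Q_r(x,y)=\frac{(1+\xi x)(1+\zeta y)}{1+rs}\,\mu_r(x,y),\qquad s=\xi\zeta .
$$
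The marginals are fixed, so the envelope theorem gives
$$
j'(r)=-2\,\mathbb E_{Q_r}\Big[\frac{XY}{1+rXY}\Big]=-\frac{2s}{1+rs}.
\tag{9}
$$
We will show that
$$
(1+rs)\,j(r)\ge(1-r^2)s .
\tag{10}
$$
This is immediate for $s\le0$, so assume $s>0$.

For a uniform sign $X$ and $|a|,|c|<1$, the power series of $(1+z)\log(1+z)$ gives
$$
\Phi(a,c):=\mathbb E\big[(1+aX)(1+cX)\log(1+cX)\big]
=ac+\sum_{i\ge1}\frac{c^{2i}}{2i}\Big(\frac1{2i-1}-\frac{ac}{2i+1}\Big).
$$
We have $Q_r(y|x)/\mu_r(y|x)=(1+\zeta y)/(1+r\zeta x)$. The first conditional relative entropy in $j(r)$ therefore equals
$$
\frac{\Phi(r\xi,\zeta)-\Phi(\xi,r\zeta)}{1+rs}.
$$
The second is obtained by exchanging $\xi$ and $\zeta$. Hence
$$
(1+rs)\,j(r)=\sum_{i\ge1}\frac{(1-r^{2i})(\xi^{2i}+\zeta^{2i})}{2i}\Big(\frac1{2i-1}-\frac{rs}{2i+1}\Big).
$$
The last factor in each term is positive, and $\xi^{2i}+\zeta^{2i}\ge2s^i$. Put $c_i=(1-r^{2i})/i$. Rearranging an absolutely convergent series, we obtain
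$$
(1+rs)\,j(r)\ge\sum_{i\ge1}c_is^i\Big(\frac1{2i-1}-\frac{rs}{2i+1}\Big)
=c_1s+\sum_{i\ge1}\frac{c_{i+1}-rc_i}{2i+1}\,s^{i+1}.
$$
Writing $r=e^{-\tau}$ gives $c_i/r^i=2\sinh(i\tau)/i$, which increases with $i$. Thus $c_{i+1}\ge rc_i$, and (10) follows because $c_1=1-r^2$.

By (9) and (10), $j'(r)\ge-2j(r)/(1-r^2)$. Equivalently, $\frac{1+r}{1-r}j(r)$ is nondecreasing. Therefore $\mathcal J_\rho(Q)\ge j(\rho)\ge\kappa j(\sigma)$, and we take $R=Q_\sigma$. ∎

**Claim E.2 (all dimensions).** *Let $Q(x,y)\propto F(x)F'(y)\mu_\rho(x,y)$, where $F,F'$ are strictly positive functions on $\{\pm1\}^d$. There is a distribution $R$ with the same marginals such that $\kappa\mathcal J_\sigma(R)\le\mathcal J_\rho(Q)$.*

*Proof.* Under $Q$, let $W_i=(Y_{<i},X_{>i})$, and let $Q_i^w$ be the law of $(X_i,Y_i)$ given $W_i=w$.

Given $X=x$ and $Y_{<i}=y_{<i}$, the law of $Y_{\ge i}$ is proportional to $F'(y)\prod_{l\ge i}(1+\rho x_ly_l)$. This does not involve $x_{<i}$. Similarly, the law of $X_{\le i}$ given $(Y,X_{>i})$ does not involve $Y_{>i}$. With $w_i=(y_{<i},x_{>i})$, the chain rule gives
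$$
Q(y|x)=\prod_iQ_i^{w_i}(y_i|x_i),\qquad Q(x|y)=\prod_iQ_i^{w_i}(x_i|y_i).
$$
Consequently,
$$
\mathcal J_\rho(Q)=\sum_i\mathbb E_Q\,\mathcal J_\rho(Q_i^{W_i}).
\tag{11}
$$

Let $R_i^w$ be obtained from $Q_i^w$ by Claim E.1. Define a Markov chain $V_0,\dots,V_d$ on $\{\pm1\}^d$ with $V_0\sim Q_X$. At step $i$, if the $i$-th coordinate is $x_i$ and the other coordinates are $w$, replace $x_i$ by a sample from $R_i^w(\cdot|x_i)$.

The distributions $R_i^w$ and $Q_i^w$ have the same marginals. By induction, $V_i$ has the $Q$-law of $(Y_{\le i},X_{>i})$, and the joint law of $(V_{i-1},V_i)$ is $Q_{W_i}(w)R_i^w(x_i,y_i)$. In particular, the law $R$ of $(V_0,V_d)$ has marginals $Q_X$ and $Q_Y$.

The endpoints determine the whole path, and the reversed chain is also Markov. Thus
$$
R(y|x)=\prod_iR_i^{w_i}(y_i|x_i),\qquad R(x|y)=\prod_iR_i^{w_i}(x_i|y_i).
$$
It follows that $\mathcal J_\sigma(R)=\sum_i\mathbb E_Q\,\mathcal J_\sigma(R_i^{W_i})$. Claim E.1 and (11) complete the proof. ∎

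**Proof of the lemma.** First consider a single product $f(x)g(y)$. By continuity, we may assume $f,g>0$. Let $Q\propto f^pg^p\mu_\rho$, and take $R$ from Claim E.2. Put
$$
\ell=\mathbb E_Q[\log f(X)+\log g(Y)],\qquad D_0=D(Q_X\|\mu)+D(Q_Y\|\mu).
$$
The inequality in Claim E.2 is equivalent to
$$
D(Q\|\mu_\rho)\ge\kappa D(R\|\mu_\sigma)+\tfrac{1-\kappa}2D_0 .
$$
Since $p=\kappa+\frac{1-\kappa}2$, we get
$$
\begin{aligned}
\log\mathbb E_\rho[(fg)^p]&=p\ell-D(Q\|\mu_\rho)\\
&\le\kappa\big(\ell-D(R\|\mu_\sigma)\big)+\tfrac{1-\kappa}2(\ell-D_0)\\
&\le\kappa\log\mathbb E_\sigma[fg]+\tfrac{1-\kappa}2\log\mathbb E_0[fg].
\end{aligned}
$$
The last step applies the Gibbs variational principle to $R$ and to $Q_X\otimes Q_Y$. It uses the fact that $\ell$ depends only on the marginals.

For general $M$, we have $G^p\le\sum_m(f_mg_m)^p$ because $p\le1$. Hence
$$
\mathbb E_\rho[G^p]\le\sum_m(\mathbb E_\sigma[f_mg_m])^\kappa\,(\mathbb E_0[f_mg_m])^{(1-\kappa)/2}.
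$$
Hölder's inequality with weights $\kappa,\frac{1-\kappa}2,\frac{1-\kappa}2$, whose third factor is the constant $1$, gives (3). ∎

## F Proof of Theorem 3.6

It suffices to treat finite $L\ge3$. Consider a map of width $M$ with $\mathrm{Err}_L\le\eta$, and put
$$
\gamma=1-\eta,\quad\delta=\gamma/8,\quad A=18/\gamma,\quad
\beta_0=\max\{16,\,2\log A\},\quad n_0=\lfloor L/3\rfloor .
$$
In Steps 1–4, we assume that
$$
\beta_0\le\beta\le\log n_0,\qquad M\le\delta^2n_0/4.
\tag{12}
$$
We identify a sign vector $x$ with the unit vector $x/\sqrt d$.

**Step 1: the instance.** Let $\rho=1/2$, $\Delta=\beta^{-1/2}$ and $\sigma=\rho-\Delta$. Set
$$
n_1=\lceil n_0e^{-\beta\sigma}\rceil,\qquad n_*=\lceil An_0e^{-\beta\rho}\rceil .
$$
By (12), both numbers are at most $n_0$, and rounding up increases each by at most a factor of $2$.

Draw the query $X\sim\mu$. Given $X$, draw the following keys independently:

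- a target $Y_*\sim\mu_\rho(\cdot|X)$, which is repeated $n_*$ times with value $1$;
- $n_1$ distractors from $\mu_\sigma(\cdot|X)$, with value $0$;
- $n_0$ distractors from $\mu$, with value $0$.

The context has length at most $L$.

For $(X,Y)\sim\mu_r$, Hoeffding's lemma and $d\ge\beta^2$ give $\mathbb E[K(X,Y)^{\pm1}]\le e^{\pm\beta r+1/2}$. The total softmax weight $U$ of the distractors thus has mean at most $3e^{1/2}n_0$. The coordinatewise products of $X$ with the independently drawn keys are mutually independent, so $U$ is independent of $K(X,Y_*)$. Therefore
$$
\mathbb E[1-o]\le\mathbb E\Big[\frac{U}{n_*K(X,Y_*)}\Big]\le\frac{3e}{A}\le\frac\gamma2 .
$$
It follows that $\mathbb E\hat o\ge1-\gamma/2-\eta=\gamma/2$. Fix a realization of $(\phi,\psi)$ for which $\mathbb E\hat o\ge\gamma/2$ over the random instance.

**Step 2: truncating the key features.** Let $\tau_m$ be the largest number with $\mu(\psi_m\ge\tau_m)\ge\delta/M$. Define
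$$
\tilde\psi_m=\min\{\psi_m,\tau_m\},\qquad \tilde K(x,y)=\sum_m\phi_m(x)\tilde\psi_m(y)\le\hat K(x,y).
$$
We have $\mu(\psi_m>\tau_m)<\delta/M$, and $Y_*$ is uniform. By a union bound,
$$
\Pr[\tilde K(X,Y_*)\ne\hat K(X,Y_*)]\le\delta.
\tag{13}
$$
Also, $\tilde\psi_m\le\tau_m\le(M/\delta)\,\mathbb E_\mu\tilde\psi_m$. Writing $s_r(x)=\mathbb E_r[\tilde K(X,Y)\mid X=x]$, we obtain $\tilde K(x,y)\le(M/\delta)s_0(x)$ for all $x,y$.

Let $\tilde U$ be the total $\tilde K$-weight of the distractors. Given $X=x$, it is a sum of independent nonnegative terms with total mean
$$
Z(x)=n_0s_0(x)+n_1s_\sigma(x).
$$
Each term is at most $MZ(x)/(\delta n_0)$, so the conditional variance is at most $MZ(x)^2/(\delta n_0)$. Chebyshev's inequality and (12) give
$$
\Pr[\tilde U<Z(X)/2]\le\frac{4M}{\delta n_0}\le\delta.
\tag{14}
$$

**Step 3: a normalized kernel.** Define $G(x,y)=2n_*\tilde K(x,y)/Z(x)$ when $Z(x)>0$. When $Z(x)=0$, the function $\tilde K(x,\cdot)$ vanishes, and we put $G(x,\cdot)=0$. The kernel $G$ is a sum of $M$ nonnegative products.

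Outside the events in (13) and (14), we have $\hat o\le\min\{1,G(X,Y_*)\}\le G(X,Y_*)^p$, where $p$ is as in Lemma 3.5. Hence
$$
\mathbb E_\rho[G^p]\ge\frac\gamma2-2\delta=\frac\gamma4 .
$$
On the other hand, the definition of $Z$ gives
$$
\mathbb E_\sigma G\le\frac{2n_*}{n_1}\le4Ae^{-\beta\Delta},\qquad
\mathbb E_0G\le\frac{2n_*}{n_0}\le4Ae^{-\beta\rho}.
$$

**Step 4: applying Lemma 3.5.** Substituting these three bounds into (3) yields
$$
\frac\gamma4\le4A\,e^{-\kappa\beta\Delta}\,\big(Me^{-\beta\rho}\big)^{(1-\kappa)/2}.
$$
From the definition of $\kappa$,
$$
\frac{2\kappa}{1-\kappa}=\frac{(1-\rho)(1+\sigma)}\Delta,\qquad
\frac2{1-\kappa}=\frac{(1+\rho)(1-\sigma)}\Delta\le\frac3{2\Delta}.
$$
Taking logarithms, we conclude that
$$
\log M\ge\beta\rho+\beta(1-\rho)(1+\sigma)-\frac3{2\Delta}\log\frac{16A}\gamma
=\frac54\beta-C_1\sqrt\beta,
\tag{15}
$$
where $C_1=\frac12+\frac32\log(288/\gamma^2)$.

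**Step 5: the remaining cases.** Note that $n_0\ge L/5$. If $M>\delta^2n_0/4$, then $M\ge cL$ for a suitable $c$. If $\beta<\beta_0$ or $\log n_0<\beta_0$, the theorem follows from $M\ge1$ after increasing $C$ or decreasing $c$.

The only case left is $\beta>\beta':=\log n_0\ge\beta_0$. Replacing $\phi(x)$ by $\phi(\beta'x/\beta)$ gives a map for the parameter $\beta'$ with the same width and no larger error. Applying (15) to this map gives
$$
\log M\ge\tfrac54\beta'-C_1\sqrt{\beta'}\ge\beta'-C_1^2 .
$$
Thus $M\ge e^{-C_1^2}L/5$. ∎

## G Proof of Proposition 3.8

Put $\delta=(1-\eta)/4$, $s=2\sqrt{\log(1/\delta)}$ and $\ell=\min\{\log(L-1),2\beta\}$. Since $\sqrt{2\ell}\le2\sqrt\beta$, it suffices to prove that $\log M\ge\ell-s\sqrt{2\ell}$. This is trivial when $\sqrt{2\ell}<s$, so assume $\sqrt{2\ell}\ge s$.

Choose unit vectors $x,y$ with $\beta(1+\langle x,y\rangle)=\ell$. Let the query be $x$. Let the context contain $y$ with value $1$, and $\lceil\delta e^\ell\rceil\le L-1$ copies of $-x$ with value $0$.

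Multiply all weights by $e^\beta$. The softmax weights of $y$ and $-x$ become $e^\ell$ and $1$. Hence $o\ge1-\delta-e^{-\ell}\ge1-2\delta$, and so $\mathbb E\hat o\ge o-\eta\ge2\delta$.

The FAVOR+ weight of $-x$ becomes exactly $1$. That of $y$ becomes $M^{-1}\sum_me^{\sqrt{2\ell}Z_m}$, where each $Z_m$ is standard Gaussian. For $t=\sqrt{2\ell}-s\ge0$, we have
$$
\Pr\big[\max_mZ_m>t\big]\le Me^{-t^2/2},\qquad
\mathbb E\big[e^{\sqrt{2\ell}Z_m}\mathbf 1[Z_m\le t]\big]\le e^{\ell-s^2/2}=\delta^2e^\ell .
$$
Neither bound depends on the joint law of the frequencies. Together they give $\mathbb E\hat o\le Me^{-t^2/2}+\delta$. Therefore $M\ge\delta e^{t^2/2}\ge e^{\ell-s\sqrt{2\ell}}$. ∎
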